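# Safe Pattern Pruning without Reference Solutions: Searching within a Near-Optimal Factor of the Ideal Cost

Claude

*Autonomous unpublished manuscript*

## Summary

Predictive pattern mining fits a sparse linear model whose features are substructures of sets, graphs or sequences. Safe pattern pruning (SPP) discards whole subtrees of these patterns, but it needs a smooth loss and an accurate reference solution, and it does not bound how much of the tree is searched. We give a rule that needs neither and has such a bound. Let $N^*$ be the cost of the search when the exact dual optimum is known in advance. No choice of reference solutions brings SPP below $N^*$. With $n$ training instances, our search costs at most $(n-1)N^*$, and a variant obeys a bound with no factor $n$. Both bounds extend to an entire model selection. No deterministic search achieves a factor below $n-3$ for all convex losses. For the squared loss, we also find the exact dual optimum in expected time nearly linear in $N^*$.

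## Keywords

Predictive pattern mining, Sparse learning, Safe screening, Model selection, Competitive analysis, Convex optimization

## Introduction

Gene sets, chemical compounds and protein sequences are typical inputs with a discrete structure. An interpretable predictor for such data can be built from indicators of substructures, called *patterns*. There are exponentially many patterns, but they form a tree along which occurrences can only disappear. The cost of learning therefore depends on how much of this tree must be searched.

Three approaches to problems of this kind are known. The first is boosting, which repeatedly searches for a pattern correlated with the current residual (Morishita, 2002; Kudo et al., 2004; Saigo et al., 2009). For pairwise interactions, Le Morvan and Vert (2018) accelerate such searches by reusing earlier ones.

The second approach is safe screening (El Ghaoui et al., 2012; Ndiaye et al., 2017), which encloses the dual optimum in a region computed from a reference solution. Nakagawa et al. (2016) turned it into the SPP rule for subtrees. Yoshida et al. (2023) developed SPP for Elastic Net model selection and strengthened it with a second reference solution. Smaller regions have since been found, notably the RYU ball of Tran et al. (2023).

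The third approach refines a coarse model of the constraints. It appears in semi-infinite programming (Floudas and Stein, 2007), sparse measure recovery (Flinth et al., 2023) and column elimination (Karahalios and van Hoeve, 2024).

Better references and smaller regions all move toward the same limit, which is the search guided by the exact dual optimum. We call it the *ideal search* and write $N^*$ for its cost. To our knowledge, no earlier pattern mining method is guaranteed to come within a polynomial factor of $N^*$. We show that SPP and boosting can miss it by an exponential factor.

In this paper, we propose *witness-guided pattern pruning (WPP)*. It strengthens the SPP theorem of Yoshida et al. (2023) by removing the smoothness assumption and the reference solution, and by bounding the cost of the search by $(n-1)N^*$. It can be combined with any existing safe rule, and then it searches only where that rule would search.

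Several ingredients are borrowed. Our conservative dual problem follows the third approach above. Witness sets come from computation under uncertainty (Bruce et al., 2005), and bounding their size by the dimension is a standard use of Carathéodory's theorem (De Loera et al., 2019). Our credit scheme follows Bar-Yehuda and Even (1981). The benchmark $N^*$ is analogous to the one used for A\* search (Dechter and Pearl, 1985).

## Results

### Notations

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The convex conjugate of $f$ is $f^*$. Inequalities between vectors hold entrywise. Throughout, $n\ge2$ and $H=\{\alpha\in\mathbb R^n:\mathbf 1^\top\alpha=0\}$.

### Problem Setup: Predictive Pattern Mining

The patterns $1,\dots,d$ are the non-root nodes of a finite rooted tree. Node $j$ has an occurrence vector $x_j=(x_{ij})_{i\in[n]}\in\{0,1\}^n$, and $x_k\le x_j$ whenever $k$ descends from $j$. The root has occurrence vector $\mathbf 1$. For $\lambda>0$ and $\kappa\ge0$, we minimize

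$$
P(\beta,\beta_0)=L\Big(\beta_0\mathbf 1+\sum_{k\in[d]}\beta_kx_k\Big)+\sum_{k\in[d]}\omega(\beta_k),\qquad \omega(t)=\lambda\Big(|t|+\frac\kappa2t^2\Big).
$$

We assume only that $L:\mathbb R^n\to\mathbb R$ is convex and bounded below, and that the minimum $P^*$ is attained. This admits the hinge, quantile, exponential and Poisson losses, none of which has a Lipschitz gradient.

For $U\subseteq[d]$, define

$$
D_U(\alpha)=-L^*(-\alpha)-\sum_{k\in U}\omega^*(x_k^\top\alpha),\qquad D=D_{[d]}.
$$

For $\kappa>0$, we have $\omega^*(t)=(|t|-\lambda)_+^2/(2\lambda\kappa)$. For $\kappa=0$, the value $\omega^*(t)$ is $0$ if $|t|\le\lambda$ and $+\infty$ otherwise. In both cases $D\le D_U$.

Since $L$ is finite, Fenchel duality gives $P^*=\max_{\alpha\in H}D(\alpha)$. We write $\alpha^*$ for any maximizer. A pattern $k$ is *active* if $\beta_k^*\ne0$ in some optimal solution, which implies $|x_k^\top\alpha^*|\ge\lambda$. A pruning rule is *safe* if it never discards an active pattern.

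### Safe Pattern Pruning and Its Search Cost

Let $G_j=\{\pm u:u\in\{0,1\}^n,\ u\le x_j\}$. The bound used in boosting is

$$
M_j(\alpha)=\max\Big\{\sum_ix_{ij}(\alpha_i)_+,\ \sum_ix_{ij}(-\alpha_i)_+\Big\}=\max_{g\in G_j}g^\top\alpha .
$$

If $k$ equals or descends from $j$, then $|x_k^\top\alpha|\le M_k(\alpha)\le M_j(\alpha)$.

Suppose that $\nabla L$ is $\gamma$-Lipschitz and that a reference solution with dual point $\tilde\alpha$ has duality gap $\Delta$. Then $\|\alpha^*-\tilde\alpha\|_2\le\sqrt{2\gamma\Delta}$. The SPP theorem states that the subtree at $j$ may be discarded if

$$
M_j(\tilde\alpha)+\sqrt{2\gamma\Delta}\,\|x_j\|_2<\lambda. \tag{1}
$$

We measure the cost of a search as follows.

**Definition 1 (Steps).** Initially, only the root has been generated. A *step* at a generated node either generates its next child, revealing the child's occurrence vector, or reports that no child remains. A generated node is *open* until this report is made. Thus node $j$ admits $e_j$ steps, where $e_j$ is one more than its number of children. Define

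$$
N(t)=\sum_{j:\,M_j(\alpha^*)\ge t}e_j,\qquad N^*=N(\lambda).
$$

Call a rule *region-based* if it prunes $j$ only when $M_j<\lambda$ throughout some set containing $\alpha^*$. Examples are (1), its version with two references, its version with the RYU ball, and exact maximization of $M_j$ over an intersection of any number of safe balls.

A region-based rule cannot prune a node with $M_j(\alpha^*)\ge\lambda$ or any ancestor of such a node. It therefore takes at least $N^*$ steps. Rule (1) with $\Delta=0$ takes exactly $N^*$ steps.

### Witness-Guided Pattern Pruning (WPP)

The idea is to assume that an unexplored subtree contains every occurrence vector that it could possibly contain. Either this assumption has no effect on the solution, or it identifies a few nodes of which the ideal search must explore at least one.

Let $U$ be a set of patterns and $O$ a set of nodes. We call $(U,O)$ *covering* if every active pattern outside $U$ descends from a node of $O$. The generated patterns and the open nodes always form a covering pair. The pair remains covering if we remove from $O$ all nodes in subtrees discarded by a safe rule.

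Put $F(\alpha)=\max_{j\in O}M_j(\alpha)$, with $F=0$ if $O$ is empty, and consider

$$
\hat v=\max\{D_U(\alpha):\alpha\in H,\ F(\alpha)\le\lambda\}. \tag{2}
$$

Among the maximizers, let $\hat\alpha$ have the smallest value of $F$. Define $R=\{\alpha\in H:D_U(\alpha)\ge\hat v\}$. These objects depend on the tree only through the occurrence vectors in $U\cup O$.

**Theorem 1 (WPP rule).** *Let $(U,O)$ be covering. Then $R$ contains every dual optimum, and the following hold.*

1. *If $M_j(\hat\alpha)<\lambda$ for all $j\in O$, then no pattern outside $U$ is active.*
2. *Otherwise, there is a probability vector $\mu$ on $O$, with at most $n-1$ nonzero entries, such that*
$$
\sum_{j\in O}\mu_jM_j(\alpha)\ge\lambda\qquad\text{for all }\alpha\in R. \tag{3}
$$

See Note S1 for the proof. Part 1 is an optimality check of the kind that ends boosting. Part 2 makes a failed check useful, because (3) is a *lower* bound on the scores at the unknown $\alpha^*$. We call $\mu$ a *witness*.

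Problem (2) is an explicit convex program. After writing $\alpha=\alpha^+-\alpha^-$ with $\alpha^\pm\ge0$, the condition $F\le\lambda$ becomes the linear constraints $x_j^\top\alpha^\pm\le\lambda$ for $j\in O$. Any nonzero vector $\nu$ of Lagrange multipliers for the constraints $M_j\le\lambda$ satisfies (3) after normalization, since $D_U-\sum_j\nu_j(M_j-\lambda)\le\hat v$ on $H$.

WPP applies Theorem 1 repeatedly and stops when part 1 holds. Each node has a credit, initially zero. In each round, the credits grow at rates $\pi_j$ until a node with $\pi_j>0$ has credit one. That node spends its credit on one step. In *uniform mode*, $\pi$ is the uniform distribution on the support of $\mu$. In *weighted mode*, $\pi=\mu$. Pseudo-code is given in Note S6.

**Theorem 2 (Search cost of WPP).** *WPP stops with a set $U$ that contains every active pattern. For every dual optimum $\alpha^*$, the number $S$ of steps satisfies*

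$$
S\le(n-1)N^*\qquad\text{in uniform mode,}
$$

$$
S\le\bar N:=\inf_{0\le t<\lambda}\frac{\sum_je_j\,(M_j(\alpha^*)-t)_+}{\lambda-t}\qquad\text{in weighted mode.}
$$

*Alternating the two modes, with separate credits, gives $S\le2\min\{(n-1)N^*,\bar N\}+1$. If the subtrees discarded by another safe rule are excluded from $O$, these bounds still hold, and every step of WPP is also a step of that rule's search.*

See Note S2 for the proof. The quantity $\bar N$ is an unnormalized buffered probability of exceedance (Mafusalov and Uryasev, 2018). It has no factor $n$, and it can be bounded as follows.

**Corollary 1.** *For $0<\varepsilon\le1$,*

$$
\bar N\le\frac{\|\alpha^*\|_1}{2\varepsilon\lambda}\,N\big((1-\varepsilon)\lambda\big).
$$

*If $a\ge2$ and $N(t)\le cN^*(\lambda/t)^a$ for all $t\ge(1-1/a)\lambda$, then $\bar N\le4cN^*$.*

*Proof.* For the first claim, take $t=(1-\varepsilon)\lambda$ and use $M_j(\alpha)\le\|\alpha\|_1/2$ on $H$. For the second, the numerator in $\bar N$ equals $\int_t^\infty N(u)\,du$. Taking $t=(1-1/a)\lambda$ gives $\bar N\le cN^*(a/(a-1))^a\le4cN^*$. ∎

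Thus, under a power-law bound on the tree size, WPP is within a factor $4c$ of the ideal search, however large $n$ and the exponent are.

### WPP for Model Selection

Model selection solves a finite sequence of problems on one tree. Problem $\theta$ has its own loss, its own hyperparameters $(\lambda_\theta,\kappa_\theta)$ and its own training subset of at least two instances. It may be chosen after seeing the earlier results. We extend its dual optimum $\alpha_\theta^*$ by zeros on the held-out instances.

We run WPP on these problems in turn and keep the generated nodes and the credits between runs.

**Theorem 3 (Search cost of model selection).** *Let $m_j=\max_\theta M_j(\alpha_\theta^*)/\lambda_\theta$. The total number of steps over all problems is at most*

$$
(n-1)\sum_{j:\,m_j\ge1}e_j\quad\text{in uniform mode,}\qquad
\inf_{0\le t<1}\frac{\sum_je_j(m_j-t)_+}{1-t}\quad\text{in weighted mode.}
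$$

See Note S2 for the proof. The first sum is the cost of the *union* of the ideal searches. Neither bound has a factor for the number of grid points or folds, and neither requires consecutive problems to be similar.

### Running Time for the Squared Loss

WPP solves a convex program in every round, and the step count does not include this work. A different use of the scores $M_j$ gives a bound that includes all of the optimization.

**Theorem 4 (Nearly linear time).** *Let $L(u)=\frac12\|y-u\|_2^2$, where $y,\lambda,\kappa$ are rational with total bit length $\ell$. There is a randomized algorithm, using no reference solution, whose output is always the exact $\alpha^*$ together with the patterns generated by the ideal search. Its expected number of steps and bit operations is at most*

$$
(N^*+1)\cdot\mathrm{poly}\big(\ell,\log(N^*+2)\big).
$$

See Note S3 for the proof. This algorithm restarts its search many times, and repeated steps are counted each time.

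### Comparison with Other Search Methods

We first show that reference-based pruning and boosting have no comparable guarantee.

**Proposition 1 (Exponential separation).** *For each $n=4K$ with $K\ge8$, there is an itemset problem with the squared loss and $P^*=3n/4$ on which $N^*=5K+1$ and weighted WPP takes at most $n^2/4$ steps. On this problem, each of the following takes at least $2^{n/4-1}$ steps:*

1. *any region-based rule whose regions contain a ball in $H$ of radius $\sqrt{8/n}$, including (1) whenever $\Delta\ge4/n$;*
2. *the first search of boosting, which maximizes $|x_k^\top y|$ by branch and bound with the bounds $M_j(y)$.*

See Note S4 for the proof.

We next consider arbitrary *search algorithms*. Such an algorithm knows $L,\lambda,\kappa$, has unlimited computing power, and learns about the tree only through steps. On every tree, it must generate all patterns used by at least one optimal solution. A randomized algorithm must do so for every outcome of its random choices. When the dual optimum is not unique, $N^*$ refers to the one giving the smallest value, which Theorem 2 also covers.

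**Theorem 5 (Lower bounds).** *Let $\varepsilon>0$.*

1. *For $n\ge6$ and the hinge loss, every deterministic search algorithm takes at least $(n-3-\varepsilon)N^*$ steps on some problem. Every randomized one takes at least $(n/2-1-\varepsilon)N^*$ expected steps on some problem.*
2. *For $n=2h^2+2$ with $h\ge2$, there is a convex loss with a Lipschitz gradient for which every deterministic search algorithm takes at least $\sqrt{(n-2)/8}\;N^*$ steps on some problem.*

*In both parts, $N^*$ can be made arbitrarily large.*

See Note S5 for the proof. Part 1 shows that the factor $n-1$ in Theorem 2 is optimal up to an additive 2.

## Discussion

The radius term in (1) pays for not knowing the dual optimum, and Proposition 1 shows that the resulting cost can be exponential. Theorem 2 reduces this cost to a factor $n-1$, or to a constant under the growth condition of Corollary 1. Since every region-based rule takes at least $N^*$ steps, further improvements of safe regions can gain at most these factors over WPP.

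The results have three limitations. First, $N^*$ is the ideal cost for pruning through the bounds $M_j$. Rules that use more information, such as the stored branch maxima of Le Morvan and Vert (2018), can prune nodes that the ideal search keeps. Second, the factor is shown to be tight for the class of all convex losses. For smooth losses, we have only placed the best deterministic factor between order $\sqrt n$ and $n-1$, and that lower bound uses a non-separable loss. Third, we report no experiments. Theorem 4 relies on the ellipsoid method, and the practical speed of WPP remains to be measured.

## Supplemental information

- Note S1. Proof of Theorem 1
- Note S2. Proofs of Theorems 2 and 3
- Note S3. Proof of Theorem 4
- Note S4. Proof of Proposition 1
- Note S5. Proof of Theorem 5
- Note S6. Algorithm

## Note S1: Proof of Theorem 1

We first check that $\hat\alpha$ exists. The function $D_U$ is concave and upper semicontinuous, and

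$$
D_U(\alpha)\le-L^*(-\alpha)\le\max_{\|u\|_2\le1}L(u)-\|\alpha\|_2 .
$$

Its superlevel sets are therefore compact. The point $0$ is feasible in (2), with $D_U(0)=\inf L>-\infty$. Hence the maximizers of (2) form a nonempty compact set, on which the continuous function $F$ attains its minimum. Moreover, $R$ is compact and convex and contains $\hat\alpha$.

**Lemma 1.** *If $(U,O)$ is covering, then for every optimal $(\beta^*,\beta_0^*)$ and every $\alpha\in H$,*

$$
P^*\ge D_U(\alpha)+(\lambda-F(\alpha))\sum_{k\notin U}|\beta_k^*| .
$$

*Proof.* The Fenchel–Young inequality for $L$, together with $\mathbf 1^\top\alpha=0$, gives

$$
P^*\ge-L^*(-\alpha)+\sum_{k\in[d]}\big(\omega(\beta_k^*)-\beta_k^*x_k^\top\alpha\big).
$$

For $k\in U$, the summand is at least $-\omega^*(x_k^\top\alpha)$. If $k\notin U$ and $\beta_k^*\ne0$, then $k$ descends from a node of $O$, so $|x_k^\top\alpha|\le F(\alpha)$. Its summand is then at least $(\lambda-F(\alpha))|\beta_k^*|$. The remaining summands vanish. ∎

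*Proof of Theorem 1.* Lemma 1 at $\hat\alpha$ gives

$$
\hat v\le P^*=D(\alpha^*)\le D_U(\alpha^*) \tag{4}
$$

for every dual optimum $\alpha^*$. Thus $\alpha^*\in R$.

Suppose that $F(\hat\alpha)<\lambda$. Then $\hat\alpha+t(\alpha^*-\hat\alpha)$ is feasible in (2) for small $t>0$. By concavity, $D_U(\alpha^*)>\hat v$ would contradict the maximality of $\hat\alpha$. So (4) gives $\hat v=P^*$. Lemma 1 at $\hat\alpha$ now forces $\beta_k^*=0$ for all $k\notin U$, which proves part 1.

Otherwise $F(\hat\alpha)=\lambda$. A point of $R$ with $F<\lambda$ would be a maximizer of (2) with a smaller value of $F$. Hence $\min_RF=\lambda$. Let $G$ be the convex hull of $\bigcup_{j\in O}G_j$. The minimax theorem for a bilinear function on compact convex sets gives

$$
\max_{g\in G}\min_{\alpha\in R}g^\top\alpha=\min_{\alpha\in R}F(\alpha)=\lambda .
$$

Write a maximizer as a convex combination $\bar g=\sum_rp_rg_r$, with $p_r>0$, $g_r\in G_{j_r}$ and $j_r\in O$. We have $\bar g^\top\hat\alpha\ge\lambda$ and $g_r^\top\hat\alpha\le\lambda$ for each $r$. Therefore $g_r^\top\hat\alpha=\lambda$ for each $r$.

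The orthogonal projections of the $g_r$ onto $H$ thus lie in $\{u\in H:u^\top\hat\alpha=\lambda\}$. This affine space has dimension $n-2$, because $\hat\alpha$ is a nonzero vector of $H$. By Carathéodory's theorem, we can change the weights so that at most $n-1$ are nonzero, without changing $\bar g^\top\alpha$ for any $\alpha\in H$.

Put $\mu_j=\sum_{r:j_r=j}p_r$. For every $\alpha\in R$,

$$
\sum_j\mu_jM_j(\alpha)\ge\sum_rp_rg_r^\top\alpha=\bar g^\top\alpha\ge\lambda .
$$

This proves part 2. ∎

## Note S2: Proofs of Theorems 2 and 3

Every round takes a step at an open node, and the tree admits finitely many steps. So WPP stops, and its output is safe by Theorem 1. We prove the bounds of Theorem 3. Those of Theorem 2 are the case of a single problem.

Let $\tau\ge0$ be the duration of a round, so that node $j$ receives credit $\tau\pi_j$ in that round. Let $w_j$ be the total credit that $j$ ever receives, and put $W=\sum_jw_j$. Since each $\pi$ is a probability vector, $W$ is also the sum of all durations.

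Every step spends one unit of credit, so $S\le W$. Credit is given only to open nodes. Just after any payment, node $j$ has therefore spent at most $e_j-1$ units and holds at most one. Hence

$$
0\le w_j\le e_j. \tag{5}
$$

In a round for problem $\theta$, inequality (3) holds at $\alpha_\theta^*$. Dividing by $\lambda_\theta$ gives

$$
\sum_j\mu_jm_j\ge1. \tag{6}
$$

*Uniform mode.* By (6), the support of $\mu$ contains a node with $m_j\ge1$. The support has at most $n-1$ elements, so $\sum_{j:m_j\ge1}\pi_j\ge1/(n-1)$. Multiplying by $\tau$, summing over the rounds and using (5), we obtain

$$
\frac{W}{n-1}\le\sum_{j:\,m_j\ge1}w_j\le\sum_{j:\,m_j\ge1}e_j .
$$

*Weighted mode.* Multiplying (6) by $\tau$ and summing gives $\sum_jw_jm_j\ge W$. For $0\le t<1$, (5) then yields

$$
(1-t)W\le\sum_jw_j(m_j-t)\le\sum_je_j(m_j-t)_+ .
$$

*Alternation.* Inequalities (5) and (6) hold separately for each mode's credits and rounds. Each mode therefore obeys its own bound. The two step counts differ by at most one, which gives the stated bound.

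*Another safe rule.* Excluding its discarded subtrees leaves $(U,O)$ covering, so the argument above is unchanged. WPP then takes steps only at nodes outside those subtrees, and the other rule's search takes every step at every such node. ∎

## Note S3: Proof of Theorem 4

We use the following result of Grötschel et al. (1988, Theorem 6.4.1). Suppose that a polyhedron $Z\subseteq\mathbb R^n$ is defined by inequalities whose individual bit lengths are at most a known number $\varphi$. Suppose also that an oracle, given a rational $\alpha$, either confirms $\alpha\in Z$ or returns a vector $c$ of polynomial bit length with $c^\top\alpha>\sup_{u\in Z}c^\top u$. Then one can find a point of $Z$, or decide that $Z$ is empty, with $\mathrm{poly}(n,\varphi)$ oracle calls and bit operations.

We apply this result to $Z=\{\alpha^*\}$. The optimum is unique because

$$
D(\alpha)=y^\top\alpha-\tfrac12\|\alpha\|_2^2-\sum_k\omega^*(x_k^\top\alpha)
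$$

is strongly concave.

**Lemma 2.** *The vector $\alpha^*$ is rational, with bit length $\mathrm{poly}(\ell,\log(N^*+2))$.*

*Proof.* Note that $\ell\ge n$. For $\kappa=0$, the point $\alpha^*$ is the projection of $y$ onto the affine space defined by $\mathbf 1^\top\alpha=0$ and the tight constraints. At most $n$ independent equations define this space. Their coefficients lie in $\{0,1\}$ and their right-hand sides in $\{0,\pm\lambda\}$.

For $\kappa>0$, let $A=\{k:|x_k^\top\alpha^*|>\lambda\}$ and $s_k=\operatorname{sign}(x_k^\top\alpha^*)$. Then $|A|\le N^*$, and $\alpha^*$ is determined by the nonsingular system

$$
\Big(I+\frac1{\lambda\kappa}\sum_{k\in A}x_kx_k^\top\Big)\alpha+\beta_0\mathbf 1=y+\frac1\kappa\sum_{k\in A}s_kx_k,\qquad\mathbf 1^\top\alpha=0 .
$$

In both cases, Cramer's rule gives the claim. ∎

**Lemma 3.** *For any integer $B\ge1$, there is a randomized oracle for $\{\alpha^*\}$ with the following properties. A query of bit length $\ell'$ costs at most $B$ steps and $B\cdot\mathrm{poly}(\ell,\ell',\log B)$ bit operations. A confirmation is always correct. An invalid separating vector is returned with probability at most $N^*/B$.*

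*Proof.* If $\alpha\notin H$, return $\operatorname{sign}(\mathbf 1^\top\alpha)\mathbf 1$. Otherwise, search the tree depth first, taking steps only at nodes with $M_j(\alpha)\ge\lambda$, and stop after at most $B$ steps.

Suppose that $B$ steps are taken. Choose one uniformly at random, and let $j$ be the node at which it was taken. Return $g\in G_j$ with $g^\top\alpha=M_j(\alpha)$. At most $N^*$ of the $B$ steps are at nodes with $M_j(\alpha^*)\ge\lambda$. For every other choice,

$$
g^\top\alpha^*\le M_j(\alpha^*)<\lambda\le g^\top\alpha,
$$

so the answer is valid.

Suppose instead that the search ends earlier, having generated a set $U$ with $|U|<B$. Every $k\notin U$ has $|x_k^\top\alpha|<\lambda$, so $D=D_U$ near $\alpha$. We can then answer exactly.

For $\kappa>0$, compute $\nabla D(\alpha)$. If it is a multiple of $\mathbf 1$, confirm $\alpha=\alpha^*$. Otherwise return $-\nabla D(\alpha)$. This is valid because $\nabla D(\alpha)^\top(\alpha^*-\alpha)\ge D(\alpha^*)-D(\alpha)>0$.

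For $\kappa=0$, put $s_k=\operatorname{sign}(x_k^\top\alpha)$. If some $k\in U$ has $|x_k^\top\alpha|>\lambda$, return $s_kx_k$. Otherwise $\alpha$ is feasible, and it is optimal exactly when the following system in $u$ has no solution:

$$
u\in H,\qquad(y-\alpha)^\top u\ge1,\qquad s_kx_k^\top u\le0\quad\text{for all }k\in U\text{ with }|x_k^\top\alpha|=\lambda .
$$

The cited result decides this within the claimed time, using an oracle that scans the $O(B)$ constraints. If $\alpha$ is optimal, confirm it. If not, return $\alpha-y$, which is valid because $(y-\alpha)^\top(\alpha^*-\alpha)\ge D(\alpha^*)-D(\alpha)>0$. ∎

*Proof of Theorem 4.* We proceed in phases $p=1,2,\dots$, with $B=2^p$. By Lemma 2, we can choose $\varphi=\mathrm{poly}(\ell,p)$ that is valid for $\{\alpha^*\}$ whenever $N^*\le B$. The vectors returned in Lemma 3 have bit length $\mathrm{poly}(\ell,\ell',p)$.

In phase $p$, run the cited algorithm with the oracle of Lemma 3, and abort it if it exceeds its time bound. If it outputs a point, query that point once more. Stop at the first confirmation, and move to the next phase if there is none. A confirmed point equals $\alpha^*$, and the search made for that query is the ideal search. So the output is always correct.

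There is a fixed polynomial $f$ such that phase $p$ makes at most $f(\ell,p)$ queries and costs at most $2^pf(\ell,p)$. Let $p_0$ be the least integer such that $2^p\ge4(N^*+1)f(\ell,p)$ for all $p\ge p_0$. Then

$$
2^{p_0}\le(N^*+1)\cdot\mathrm{poly}(\ell,\log(N^*+2)).
$$

In a phase $p\ge p_0$, the union bound shows that all answers are valid with probability at least $3/4$, in which case the phase succeeds. The expected cost is therefore at most

$$
\sum_{p\le p_0}2^pf(\ell,p)+\sum_{i\ge1}4^{-i}\,2^{p_0+i}f(\ell,p_0+i)\le2^{p_0}\cdot\mathrm{poly}(\ell,p_0).\qquad∎
$$

## Note S4: Proof of Proposition 1

The items are $B_1,\dots,B_K$, followed by $A_{k,s}$ for $k\in[K]$ and $s\in\{-1,1\}$. The patterns are the itemsets occurring in the data, and a child is formed by appending a later item. For each $(k,s)$, there are two instances:

- $u_{k,s}=\{A_{k,s}\}$, with response $2s$;
- $v_{k,s}=\{A_{k,s}\}\cup\{B_l:l\ne k\}$, with response $s$.

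Take $\lambda=1$ and $\kappa=0$. Give $\{A_{k,s}\}$ the coefficient $s$, and set all other coefficients and the intercept to zero. The residual is $s$ at $u_{k,s}$ and $0$ at $v_{k,s}$, so it lies in $H$. Its inner product with the occurrence vector of $\{A_{k,s}\}$ is $s$. Every other pattern contains a $B$-item and occurs only where the residual vanishes. The optimality conditions therefore hold. The residual is $\alpha^*$, and $P^*=K+2K=3n/4$.

The root has $M_j(\alpha^*)=K$ and $e_j=3K+1$. Each of the $2K$ leaves $\{A_{k,s}\}$ has $M_j(\alpha^*)=1$ and $e_j=1$. All other nodes have $M_j(\alpha^*)=0$. Hence $N^*=5K+1$. Taking $t=0$ gives $\bar N\le3K^2+3K\le n^2/4$.

Now let $j$ be a set of $r$ distinct $B$-items, where $1\le r\le K/2$. Together with the root, these sets form a rooted subtree with at least $2^{K-1}$ nodes. Pattern $j$ occurs in $\sigma=2(K-r)\in[K,2K]$ instances. The projection of $x_j$ onto $H$ thus has squared norm $\sigma(1-\sigma/n)\ge n/8$. Every ball in $H$ of radius $\sqrt{8/n}$ therefore contains a point with $|x_j^\top\alpha|\ge1$. So neither $j$ nor any of its ancestors is pruned, which proves part 1.

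For part 2, note that $\max_k|x_k^\top y|=3$, whereas $M_j(y)=K-r\ge4$. Branch and bound cannot prune any of these nodes. ∎

## Note S5: Proof of Theorem 5

We take $\kappa=0$ and identify each node with the set of instances in which it occurs. Fix a large integer $Q$ and an instance $z$. A *box* is a child of the root that contains $z$, whose first $Q$ children are leaves $\{z\}$, and which may have one more child, called its *final leaf*. The box is *resolved* by the $(Q+1)$-th step taken at it.

All such trees arise in connected subgraph mining. Give each child of the root its own vertex label. Represent its $t$-th child by an edge labeled $t$ whose two ends carry that vertex label. Each instance is then a disjoint union of the appropriate vertices and edges.

### Part 1

Let $h=n-3\ge3$ and $\lambda=1/(h-3/4)$. Instances $1,\dots,h$ have label $+1$, and instances $z,z',w$ have label $-1$. For the hinge loss, the dual problem maximizes $\sum_iy_i\alpha_i=2\sum_{k\le h}\alpha_k$ over $\alpha\in H$, subject to $0\le y_i\alpha_i\le1$ and the pattern constraints $|x_j^\top\alpha|\le\lambda$.

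In the tree $T_0$, the children of the root are the leaf $\{z,z'\}$ and the boxes $\{k,z\}$ for $k\in[h]$. Box $k$ has the final leaf $\{k\}$. These leaves force $\alpha_k\le\lambda$, so the optimal value on $T_0$ is at most $2h\lambda$.

The tree $T_k$ is $T_0$ without the final leaf of box $k$. On $T_k$, the point

$$
\alpha_k=\frac{3\lambda}2,\qquad\alpha_l=\lambda-\frac{\lambda}{4(h-1)}\ \ (l\in[h]\setminus\{k\}),\qquad\alpha_z=\alpha_{z'}=-\frac\lambda2,\qquad\alpha_w=-1
$$

is feasible and has value $2(h+1/4)\lambda=2(\lambda+1)$. It is optimal, because every feasible point satisfies $\sum_{l\le h}\alpha_l=-\alpha_z-\alpha_{z'}-\alpha_w\le\lambda+1$. At this point, only the root, the leaf $\{z,z'\}$ and box $k$ have $M_j\ge\lambda$. Hence $N^*\le Q+h+4$ on $T_k$. Every dual optimum on $T_k$ has $\alpha_k>\lambda$, so also $N^*\ge Q$.

Removing any final leaf from $T_0$ strictly increases the optimal value. Every optimal solution on $T_0$ therefore uses all final leaves, and the algorithm must resolve all boxes.

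Fix the algorithm's random choices, and suppose that box $k$ is the $i$-th box resolved on $T_0$. The runs on $T_0$ and $T_k$ make the same steps up to and including the one that resolves box $k$. So the run on $T_k$ takes at least $i(Q+1)$ steps. The largest value of $i$ is $h=n-3$, and its average over $k$ is $(h+1)/2=n/2-1$. Averaging also over the random choices and taking $Q$ large proves both claims. ∎

### Part 2

The adversary below is modeled on the pointer function of Göös et al. (2015).

*Candidate optima.* Take $\lambda=1$. The instances are $z$, $w$, and two instances $a_c,b_c$ for each cell $c$ of an $h\times h$ grid. A *configuration* $C$ consists of one full row and one cell from each other row, so $|C|=2h-1$.

Put $\delta=1/(2h)$ and $\eta=\delta/(2h)$. Define $\alpha^C\in H$ by

$$
\alpha^C_{a_c}=\begin{cases}1&c\text{ in the full row},\\1+(h-1)\delta&c\in C\text{ outside the full row},\\1-\delta&c\notin C,\end{cases}
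\qquad
\alpha^C_{b_c}=\begin{cases}\eta&c\in C,\\0&c\notin C,\end{cases}
$$

with $\alpha_z^C=-3/4$ and with $\alpha_w^C$ chosen to make the sum zero. In every row, the $a$-entries sum to $h$. All the vectors $\alpha^C$ have the same Euclidean norm $\rho$.

*The loss.* Let $Z$ be the convex hull of $0$ and all the $\alpha^C$, and put $\Lambda=\rho^2(1+2h/\eta)$. Define

$$
\phi(\alpha)=\frac{\Lambda}{h^2}\sum_c\alpha_{a_c}-\frac12\|\alpha\|_2^2,\qquad L(u)=\max_{\alpha\in Z}\{\phi(\alpha)-\alpha^\top u\}.
$$

The loss $L$ is nonnegative. It is the conjugate of a closed, 1-strongly convex function, so its gradient is 1-Lipschitz. The primal objective is convex, piecewise linear-quadratic and bounded below, so its minimum is attained (Rockafellar and Wets, 1998, Theorem 11.14 and Corollary 11.16). The dual problem maximizes $\phi$ over $Z$ under the pattern constraints.

*The trees.* The children of the root are the boxes $\{a_c,z\}\cup\{b_f:f\text{ any cell}\}$, one for each cell $c$. Given a configuration $C$ and a cell $c_0$ in its full row, the tree $T(C,c_0)$ is defined as follows:

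- box $c_0$ is *marked*, with final leaf $\{a_{c_0}\}\cup\{b_f:f\notin C\}$;
- the boxes of $C$ outside the full row are *empty*, with no final leaf;
- every other box $c$ is *plain*, with final leaf $\{a_c\}$.

The sum of $\alpha^C$ over any box lies in $[0,3/4]$, and its sum over any final leaf lies in $[0,1]$. So $\alpha^C$ is feasible. Since $(2h-1)\eta<\delta$, box $c$ has $M_c(\alpha^C)\ge1$ exactly when $c\in C$.

*Optimality of $\alpha^C$.* Write a feasible point as $\alpha=\sum_{C'}p_{C'}\alpha^{C'}$, with $p\ge0$ and $s=\sum_{C'}p_{C'}\le1$. Put $s'=s-p_C$. Each $C'\ne C$ contains a cell outside $C$. Adding the constraints of the $h$ final leaves in the full row of $C$ therefore gives $hs+\eta s'\le h$. It follows that

$$
\|\alpha-\alpha^C\|_2\le\rho(1-s+2s')\le\rho(1-s)(1+2h/\eta),
$$

and hence

$$
\phi(\alpha^C)-\phi(\alpha)\ge\Lambda(1-s)-\rho\|\alpha-\alpha^C\|_2\ge0 .
$$

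Thus $\alpha^*=\alpha^C$ and $N^*=(2h-1)Q+O(h^2)$.

*The marked leaf is needed.* Delete it, so that box $c_0$ becomes empty. Let $C'$ consist of a different full row, the cell $c_0$, and the cells of $C$ in the remaining rows. The $a$-entries of $\alpha^{C'}$ exceed one only at empty boxes, so $\alpha^{C'}$ is now feasible.

We have $\phi(\alpha^{C'})=\phi(\alpha^C)$. By strict concavity, the midpoint of these two points has a larger value. Deleting the marked leaf thus increases the optimal value, so every optimal solution on $T(C,c_0)$ uses that leaf.

*The adversary.* When a box is resolved, declare it plain unless it is the last unresolved box in its row. Declare the last box of a row empty, unless it is the last unresolved box in the whole grid. Declare that box marked, with $C$ consisting of its row and the empty boxes. If the algorithm stops early, finish the declarations in any order by the same rule.

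The result is a tree $T(C,c_0)$ consistent with all the answers, in which $c_0$ is resolved last. A correct algorithm must therefore resolve all $h^2$ boxes, which takes at least $h^2(Q+1)$ steps. As $Q\to\infty$,

$$
\frac{h^2(Q+1)}{N^*}\to\frac{h^2}{2h-1}>\frac h2=\sqrt{\frac{n-2}{8}} .\qquad∎
$$

## Note S6: Algorithm

**Algorithm 1 (WPP).** The inputs are $L,\lambda,\kappa$, a mode, and optionally another safe rule. Initially $U=\emptyset$ and the root is open. Every node starts with credit $q_j=0$. In model selection, $U$, the open nodes and the credits are carried over from the preceding problem.

1. Let $O$ be the set of open nodes, excluding those in subtrees discarded by the optional rule.
2. Compute $\hat\alpha$ from (2). If $F(\hat\alpha)<\lambda$, return $U$.
3. Compute a witness $\mu$. In uniform mode, let $\pi$ be the uniform distribution on its support. In weighted mode, let $\pi=\mu$.
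4. Set $\tau=\min_{j:\pi_j>0}(1-q_j)/\pi_j$, and replace $q$ by $q+\tau\pi$.
5. Choose $j$ with $\pi_j>0$ and $q_j=1$. Reset $q_j$ to zero and take one step at $j$.
6. If the step generates a child, add it to $U$ as an open node. Otherwise close $j$. Go to line 1.
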